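\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,indentfirst}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title{A quantum algorithm for learning a graph from a monotone family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph $G$ with at most $m$ edges is hidden behind an oracle that reports whether a given set of vertices spans an edge. Ferber and Hardiman showed that $\tilde O(d\sqrt m)$ quantum queries identify $G$ when its maximum degree is $d$.

We prove a bound for every family of graphs that is closed under deleting edges. If the pairs that can be added to any member of the family can be fractionally covered by $\theta$ independent sets, then $O(\sqrt{\theta m}\log^5m)$ quantum queries suffice. Maximum degree $d$ gives $\theta=O(d^2)$, so this contains the theorem of Ferber and Hardiman, and it is polynomially stronger for many families.

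With matching lower bounds, we find that the query complexity is $\tilde\Theta(\sqrt{kdm})$ for $k$-colorable graphs of maximum degree $d$, where $2\le k\le d\le\sqrt m$. With no bound on the degrees, it is $\tilde\Theta(m^{3/4})$ for bipartite graphs, $\tilde\Theta(m^{5/6})$ for triangle-free graphs, and $\tilde\Theta(m^{1-1/(4s-6)})$ for $K_s$-free graphs. In particular, forbidding any fixed subgraph brings the exponent of $m$ below one.
\end{abstract}

\section{Introduction}

The cost of a quantum search is often tied to the cost of checking its answer. Suppose that $k$ out of $N$ items are marked. If we inspect one item at a time, it takes $k$ inspections to confirm the marked items and up to $N$ to rule out the others, and Grover's algorithm \cite{Grover} can be used to find them all in $O(\sqrt{kN})$ queries. If we may ask whether an arbitrary set contains a marked item, then one question rules out all of the others, and Belovs \cite{Belovs} showed that $O(\sqrt k)$ quantum queries suffice. Both bounds are the geometric mean of the two costs of checking. We will show that a bound of this form holds for learning a graph.

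Let $G$ be an unknown graph with at most $m$ edges on a known set $V$ of $n$ vertices. An \emph{OR query} is a set $S\subseteq V$. Its answer $f_G(S)$ is $1$ if $S$ spans an edge and $0$ otherwise. For a family $\cF$ of graphs on $V$, let $Q(\cF)$ be the least number of quantum OR queries that identify every $G\in\cF$ with probability at least $2/3$.

Classically, Alon et al.\ \cite{ABKRS} studied this problem for matchings, and Angluin and Chen \cite{AC} learned an arbitrary graph in $O(m\log n)$ queries. A classical algorithm needs $\Omega(m)$ queries just to tell apart the subgraphs of one graph with $m$ edges. Montanaro and Shao \cite{MS} showed that quantum algorithms also need $\Omega(m)$ queries for general graphs, but that $\tilde O(d^2m^{3/4})$ suffice for $O(1)$-colorable graphs of maximum degree $d$. Ferber and Hardiman improved this as follows.

\begin{theorem}[\cite{FH} Theorem 1.3]\label{thm:FH}
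A graph with $n$ vertices, $m$ edges and maximum degree $d$ can be learned, with probability $1-o(n^{-1/2})$, from $O(d\sqrt m\log(m/d)\log^{11/2}n)$ quantum OR queries.
\end{theorem}

For constant $d$ this is within logarithmic factors of the lower bound $\Omega(\sqrt m)$ that follows from work of Ambainis and Montanaro \cite{AM}. It gives no speedup once $d\ge\sqrt m$, and Ferber and Hardiman ask what happens under other promises on $G$.

Call $\cF$ \emph{monotone} if it is closed under deleting edges. A non-edge $e$ of $F\in\cF$ is \emph{addable} if $F+e\in\cF$. To check that $G=F$, we query each edge of $F$, and then we query independent sets of $F$ until every addable pair has been covered. We measure the second task fractionally. Let $\theta(\cF)$ be the least $\theta\ge1$ such that every $F\in\cF$ has a probability distribution $\mu_F$ on its independent sets with
\begin{equation}\label{eq:theta}
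\Pr_{I\sim\mu_F}[e\subseteq I]\ge 1/\theta\qquad\text{for every addable pair } e.
\end{equation}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\cF$ be a monotone family of graphs, each with at most $m$ edges. Then
\[
Q(\cF)=O\left(\sqrt{\theta(\cF)\,m}\,\log^5m\right).
\]
\end{theorem}

Graphs of maximum degree $d$ have $\theta=O(d^2)$, so they can be learned in $O(d\sqrt m\log^5m)$ queries for any $n$. (Repeating $O(\log n)$ times makes the error polynomially small, as in Theorem \ref{thm:FH}.) The next theorem shows that one of the two factors of $d$ in $\theta$ is really the chromatic number.

\begin{theorem}\label{thm:color}
Let $\cF$ be the family of $k$-colorable graphs with at most $m$ edges and maximum degree at most $d$. Then
\[
Q(\cF)=O\left(\sqrt{kdm}\,\log^5m\right).
\]
If $2\le k\le d\le\sqrt m$ and $n\ge2m$, then $Q(\cF)=\Omega(\sqrt{kdm/\log k})$. Both bounds hold with degeneracy in place of maximum degree, at the price of a factor $\sqrt{\log m}$ in the first.
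\end{theorem}

In the setting of Montanaro and Shao, where $k=O(1)$, this improves Theorem \ref{thm:FH} by a factor of $\sqrt d$ and is optimal up to logarithms. Every graph with $m$ edges is $\sqrt{2m}$-degenerate, so bipartite graphs with no degree bound have complexity $\tilde\Theta(m^{3/4})$. Forbidding a clique does not keep the chromatic number bounded, but Theorem \ref{thm:main} is again tight.

\begin{theorem}\label{thm:clique}
Fix $s\ge3$ and let $n\ge2m$. The family $\cF$ of $K_s$-free graphs with at most $m$ edges and maximum degree at most $d$ satisfies
\[
Q(\cF)=\tilde\Theta\left(\min\left\{d\sqrt m,\ m^{1-\frac1{4s-6}}\right\}\right).
\]
The family of all triangle-free graphs on $n$ vertices has complexity $\tilde\Theta(n^{3/2})$.
\end{theorem}

Taking $d=m$ removes the degree bound. Hence, for every fixed graph $H$, the $H$-free graphs can be learned in $O(m^{1-\varepsilon})$ quantum queries for some $\varepsilon=\varepsilon(H)>0$. The lower bound for $s\ge5$ uses Brada\v{c}'s recent theorem on Ramsey numbers \cite{Bradac}.

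The parameter $\theta$ is a relative of the teaching dimensions of learning theory; see \cite{AGM} for a fractional version. The general quantum learner of At{\i}c{\i} and Servedio \cite{AS} does not give our results, since its query bound is at least of order $\log|\cF|$, which is $\Omega(m)$ here.

Like Ferber and Hardiman, and following \cite{AC,MS}, we split $V$ at random and merge the parts in pairs. The merging step is new. The independent sets that certify $G$ are not available until $G$ is known, so we use sets that are independent in the part of $G$ found so far. Such a set may span a dense graph of unseen edges, which we cannot afford to learn. We only sample a few edges at each of its vertices and then move to a new set. A martingale argument shows that, on average, an edge is spanned only $O(\log^2m)$ times before it is found.

\section{Notation and tools}

Graphs are simple, $m\ge2$ and $d\ge1$. In our results, $\tilde O$ and $\tilde\Theta$ hide powers of $\log m$. We write $E(A)$ for the edges inside $A$, $E(A,B)$ for the edges between disjoint sets $A$ and $B$, and $e(A,B)=|E(A,B)|$. A graph $H$ has $v(H)$ vertices, $e(H)$ edges and independence number $\alpha(H)$. It is \emph{$d$-degenerate} if each of its subgraphs has a vertex of degree at most $d$. In that case it has an orientation with all out-degrees at most $d$.

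Let $R(s,a)$ be the least $N$ such that every $K_s$-free graph on $N$ vertices has an independent set of size $a$.

\begin{theorem}[Erd\H{o}s and Szekeres \cite{ES}; Brada\v{c} \cite{Bradac}]\label{thm:ramsey}
For $s,a\ge2$ we have $R(s,a)\le a^{s-1}$. For each $s\ge3$ there is a $c_s>0$ such that $R(s,a)\ge c_sa^{s-1}/(\log a)^{2s-4}$ for all $a\ge2$.
\end{theorem}

The lower bound was proved earlier for $s=3$ by Erd\H{o}s \cite{Erdos} and for $s=4$ by Mattheus and Verstraete \cite{MV}.

Our quantum tool is the adversary bound \cite{Ambainis,HLS,LMRSS}, in the form given in \cite[Section 2]{Belovs}.

\begin{theorem}[Adversary bound]\label{thm:adv}
Let $\cD$ be a set of graphs on $V$.
\begin{enumerate}
\item[(i)] Suppose that real vectors $u_{G,S}$, for $G\in\cD$ and $S\subseteq V$, satisfy
\[
\sum_{S:\,f_G(S)\ne f_{G'}(S)}\langle u_{G,S},u_{G',S}\rangle=1
\]
for all distinct $G,G'\in\cD$. Then $Q(\cD)=O(\max_G\sum_S\|u_{G,S}\|^2)$.
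\item[(ii)] Let $\Gamma\ne0$ be a real symmetric matrix indexed by $\cD$, with zero diagonal. Let $\Gamma_S$ be its submatrix with rows $\{G:f_G(S)=0\}$ and columns $\{G:f_G(S)=1\}$. Then $Q(\cD)=\Omega(\|\Gamma\|/\max_S\|\Gamma_S\|)$, where the norms are spectral.
\end{enumerate}
\end{theorem}

Part (i) lets us describe our algorithm classically. A \emph{test} is a triple $(X,Y,w)$, where $X,Y\subseteq V$ are disjoint and $w>0$. Its answer is the set $N$ of vertices in $X$ that have a neighbor in $Y$, and its \emph{cost} is
\[
w+|N|/w.
\]
The test is \emph{legal} if $X$ and $Y$ are both independent in $G$. A legal test is an instance of group testing, because $f_G(T\cup Y)$ tells us whether $T\subseteq X$ meets $N$. The next lemma uses Belovs' vectors for group testing \cite[Section 3]{Belovs} and adds them along a decision tree, as Beigi and Taghavi \cite{BT} do for single queries.

\begin{lemma}\label{lem:tests}
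Suppose that a randomized classical algorithm makes a bounded number of tests. Suppose also that, for each $G\in\cF$, with probability at least $0.9$ its tests are all legal, their total cost is at most $C$, and its output is $G$. Then $Q(\cF)=O(C)$.
\end{lemma}

\begin{proof}
Consider one test $(X,Y,w)$ and put $\varphi(p)=\sqrt w\,(p/(1-p))^{1/4}$. For $N,T\subseteq X$ define $g_{N,T}\in L^2(0,1)$ by
\[
g_{N,T}(p)=\sqrt{\frac{p^{|T|}(1-p)^{|X|-|T|}}{2p(1-p)^{|N|}}}\cdot
\begin{cases}
\varphi(p),&\text{if }T\cap N=\emptyset,\\
1/\varphi(p),&\text{if }|T\cap N|=1,\\
0,&\text{otherwise.}
\end{cases}
\]
A set containing each vertex independently with probability $p$ misses $N$ with probability $(1-p)^{|N|}$ and meets it exactly once with probability $|N|p(1-p)^{|N|-1}$. Hence
\begin{equation}\label{eq:norm}
\sum_T\|g_{N,T}\|^2=\int_0^1\frac{w+|N|/w}{2\sqrt{p(1-p)}}\,dp=\frac\pi2\left(w+\frac{|N|}w\right).
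\end{equation}
Now let $q=|N\triangle N'|\ge1$. If $T$ meets exactly one of $N$ and $N'$, then $g_{N,T}g_{N',T}$ is nonzero precisely when $T\cap(N\cup N')$ is a single element of $N\triangle N'$. Therefore
\begin{equation}\label{eq:inner}
\sum_{\substack{T\text{ meets exactly}\\ \text{one of }N,N'}}\langle g_{N,T},g_{N',T}\rangle
=\int_0^1\frac{qp(1-p)^{|N\cup N'|-1}}{2p(1-p)^{(|N|+|N'|)/2}}\,dp
=\int_0^1\frac q2(1-p)^{\frac q2-1}dp=1.
\end{equation}
When $N=N'$ the sum is empty.

Fix the random choices of the algorithm, so that it becomes a decision tree. Let $\cD$ be the set of $G\in\cF$ on which this tree makes only legal tests, pays at most $C$, and outputs $G$. Give $u_{G,S}$ one component for each internal node. If the path of $G$ passes through a node with test $(X,Y,w)$ and answer $N$, and $Y\subseteq S\subseteq X\cup Y$, then this component is $g_{N,S\setminus Y}$. Otherwise it is zero. By \eqref{eq:norm}, $\sum_S\|u_{G,S}\|^2\le\pi C/2$.

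The paths of distinct $G,G'\in\cD$ end at different leaves, so exactly one of their common nodes receives two different answers. By legality and \eqref{eq:inner}, that node contributes $1$ to the sum in Theorem \ref{thm:adv}(i), and all other nodes contribute $0$. So $O(C)$ quantum queries identify every member of $\cD$, with probability at least $0.9$ after a constant number of repetitions. We make the random choices first and then run the quantum algorithm for the resulting $\cD$. This succeeds with probability at least $0.81$.
\end{proof}

The edges between two independent sets may be expensive to learn, but they are cheap to sample. For an edge $e$ of a graph $H$, let $d_H(e)$ be the smaller of the degrees of its ends. We identify a unique neighbor one bit at a time, as in \cite[Lemma 4]{MS}.

\begin{lemma}\label{lem:sample}
Let $X$ and $Y$ be disjoint independent sets of $G$, and let $H$ be the bipartite graph between them. For each $w>0$ there is a procedure $\textsc{Sample}(X,Y,w)$ that makes legal tests of expected total cost $O((w+e(H)/w)\log^2m)$ and reports some edges of $H$. Its randomness consists of \emph{buckets} and \emph{coins}. The buckets and $H$ determine a set of \emph{clear} edges such that:
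\begin{enumerate}
\item[(a)] each edge of $H$ is clear with probability at least $1/2$;
\item[(b)] given the buckets, for every set $Z$ of clear edges,
\[
\Pr[\text{no edge of $Z$ is reported}]\le\exp\Big(-\sum_{e\in Z}\frac1{4d_H(e)}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Make the tests $(X,Y,w)$ and $(Y,X,w)$, at cost at most $2w+2e(H)/w$, and discard the isolated vertices of $H$. At most $2m$ vertices remain. Give them distinct names in $\{0,1\}^\ell$, where $\ell=\lceil\log_2(2m)\rceil$. For each $D\in\{2,4,\ldots,2^\ell\}$ run the following round, and run it again with $X$ and $Y$ exchanged. All random choices are independent.

Put each vertex of $Y$ into a uniformly random one of $D$ buckets $Y_1,\ldots,Y_D$. For every $v\in X$ and $i\le D$, toss a coin that puts $v$ into a set $X_i$ with probability $1/D$. For all $i\le D$, $j\le\ell$ and $\beta\in\{0,1\}$, make the test
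\[
\big(X_i,\ \{y\in Y_i:\text{bit $j$ of the name of $y$ is }\beta\},\ w/D\big).
\]
A vertex $v\in X_i$ has exactly one neighbor in $Y_i$ if and only if, for every $j$, it lies in exactly one of the two answers. In that case the answers spell the name of the neighbor, and we report the edge.

A round makes $2\ell D$ tests. An edge $vy$ with $y\in Y_i$ puts $v$ into $\ell$ answers if $v\in X_i$, and into none otherwise. The expected total size of the answers is thus at most $\ell e(H)/D$, and the expected cost of the round is at most $2\ell w+\ell e(H)/w$. There are $2\ell$ rounds, which gives the stated cost.

Write each edge as $e=vy$, where $v$ has degree $d_H(e)$. Assign to $e$ the round in which the side of $y$ is bucketed and $2d_H(e)\le D<4d_H(e)$. Call $e$ clear if, in that round, no other neighbor of $v$ lies in the bucket of $y$. This fails with probability at most $d_H(e)/D\le1/2$, proving (a). A clear edge is reported whenever the coin for $v$ and the bucket of $y$ succeeds, which has probability $1/D\ge1/(4d_H(e))$. Distinct clear edges use distinct coins, and (b) follows.
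\end{proof}

\section{Learning a monotone family -- Proof of Theorem \ref{thm:main}}

Let $G\in\cF$ be the hidden graph, put $\theta=\theta(\cF)$, and fix distributions $\mu_F$ satisfying \eqref{eq:theta}. We show that Algorithm \ref{alg} meets the hypothesis of Lemma \ref{lem:tests}. Its parameters are
\[
h=\lceil\log_2(100m)\rceil,\qquad \varepsilon=10^{-5}/m,\qquad \lambda=\ln(4m/\varepsilon),
\]
\[
L=2+32\lambda\ln(16\lambda m),\qquad b=\lceil16L\theta\rceil,\qquad P=\lceil\log_4(m/\varepsilon)\rceil.
\]
Note that $L=O(\log^2m)$.

\begin{algorithm}[ht]
\caption{LearnGraph$(\cF,m)$}\label{alg}
\textbf{Input}: tests on an unknown graph $G\in\cF$\\
\textbf{Output}: the edge set of $G$
\begin{algorithmic}[1]
\State Give each vertex an independent uniform label in $\{0,1\}^h$.
\State Let $V_\sigma$ be the set of vertices whose label begins with $\sigma$.
\For{$j=h-1,\ldots,0$}
  \For{$\sigma\in\{0,1\}^j$}
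    \State $A\gets V_{\sigma0}$, \ $B\gets V_{\sigma1}$, \ $w\gets2^{-j}\sqrt{m/\theta}$
    \State $F\gets$ the graph on $V$ of edges found so far inside $A$ or inside $B$
    \For{$t=0,\ldots,P-1$}
      \For{each of $b$ steps}
        \State Draw $I\sim\mu_F$.
        \State Add to $F$ the edges reported by $\textsc{Sample}(I\cap A,I\cap B,2^{-t}w)$.
      \EndFor
    \EndFor
  \EndFor
\EndFor
\State \Return all edges found
\end{algorithmic}
\end{algorithm}

Every reported edge belongs to $G$, whether or not the tests are legal. So $F$ is always a subgraph of $G$. By monotonicity $F\in\cF$, and every edge of $G$ outside $F$ is addable.

\subsection{Splitting the vertices at random}

The ends of a given edge receive the same label with probability $2^{-h}$. With probability at least $0.99$, then, all of the sets $V_\sigma$ with $|\sigma|=h$ are independent, and there is nothing to learn inside them. The two labels first differ in position $j+1$ with probability $2^{-j-1}$, so
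\begin{equation}\label{eq:level}
\E\sum_{\sigma\in\{0,1\}^j}e(V_{\sigma0},V_{\sigma1})\le2^{-j}m.
\end{equation}

\subsection{Learning the edges between two parts}

We call the $Pb$ steps spent on one string $\sigma$ a \emph{merge}, and the $b$ steps with a given value of $t$ a \emph{phase}.

\begin{lemma}\label{lem:merge}
Suppose that a merge begins with all of $E(A)$ and $E(B)$ known, and let $r=e(A,B)$. Then all of its tests are legal. Moreover, there is an event $\mathcal G$ of probability at least $1-2\varepsilon$ on which it finds all of $E(A,B)$, and
\[
\E[\one_{\mathcal G}\cdot\mathrm{cost}]=O\big((\theta w+r/w)\log^4m\big).
\]
\end{lemma}

\begin{proof}
Let $I_i$ be the set drawn in step $i$. It is independent in the current $F$. So $I_i\cap A$ and $I_i\cap B$ are independent in $G$, the tests are legal, and the bipartite graph $H_i$ between these two sets has only edges that have not yet been found. Put $x_i=e(H_i)$ and $d_i=d_{H_i}$. Let $r_i$ be the number of edges of $E(A,B)$ still missing after step $i$. By \eqref{eq:theta},
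\begin{equation}\label{eq:hit}
\E[x_i\mid\text{the first $i-1$ steps}]\ge r_{i-1}/\theta.
\end{equation}
We will bound $\sum_i x_i$ from above, which controls both the cost and the number of missing edges.

\medskip\noindent\emph{Exposure.}
For $e\in E(A,B)$ put $\tau_0(e)=0$ and
\[
\tau_i(e)=\tau_{i-1}(e)+
\begin{cases}
1/(4d_i(e)),&\text{if $e$ is a clear edge of $H_i$},\\
0,&\text{otherwise.}
\end{cases}
\]
We call $\tau_i(e)$ the \emph{exposure} of $e$. Let $W$ be the set of ends of edges in $E(A,B)$, so that $|W|\le2m$. For $U\subseteq W$ let $E_U=E(U\cap A,U\cap B)$ and $\tau_i(E_U)=\sum_{e\in E_U}\tau_i(e)$, and define
\[
M_i^U=\one[\text{no edge of $E_U$ is found in the first $i$ steps}]\cdot\exp(\tau_i(E_U)).
\]
The first $i-1$ steps, the set $I_i$ and the buckets of step $i$ determine $\tau_i$. Given these, Lemma \ref{lem:sample}(b) says that step $i$ finds no edge of $E_U$ with probability at most $\exp(\tau_{i-1}(E_U)-\tau_i(E_U))$. Thus $(M_i^U)$ is a nonnegative supermartingale with $M_0^U=1$. By the maximal inequality, it ever exceeds $\exp(\lambda|U|)$ with probability at most $\exp(-\lambda|U|)$.

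Let $\cE_i$ be the event that $M_j^U\le\exp(\lambda|U|)$ for all $j\le i$ and all nonempty $U\subseteq W$. These events decrease with $i$, and $\cE_i$ is determined by the first $i$ steps. A union bound over $U$ shows that $\cE_{Pb}$ fails with probability at most
\begin{equation}\label{eq:fail}
(1+\exp(-\lambda))^{2m}-1\le\exp(\varepsilon/2)-1\le\varepsilon.
\end{equation}

\medskip\noindent\emph{Many edges gain exposure in each step.}
Suppose that $\cE_{i-1}$ holds. For $q\ge1$ let $U_q$ be the set of vertices of degree at least $q$ in $H_i$. Then $E_{U_q}$ consists of the edges of $H_i$ with $d_i(e)\ge q$. None of these was found before step $i$, so $\tau_{i-1}(E_{U_q})\le\lambda|U_q|$. Summing over $q$ gives
\[
\sum_{e\in E(H_i)}\tau_{i-1}(e)\,d_i(e)=\sum_{q\ge1}\tau_{i-1}(E_{U_q})\le\lambda\sum_{q\ge1}|U_q|=2\lambda x_i.
\]
Hence at least $x_i/2$ edges of $H_i$ satisfy
\begin{equation}\label{eq:light}
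\tau_{i-1}(e)\,d_i(e)\le4\lambda.
\end{equation}
Say that an edge of $H_i$ \emph{advances} in step $i$ if it satisfies \eqref{eq:light} and is clear. Let $y_i$ be the number of such edges. Condition \eqref{eq:light} does not depend on the buckets of step $i$, so Lemma \ref{lem:sample}(a) gives
\[
\E[\one_{\cE_{i-1}}y_i]\ge\tfrac14\,\E[\one_{\cE_{i-1}}x_i].
\]

\medskip\noindent\emph{No edge advances often.}
After its first advance, an edge has exposure at least $1/(4m)$. By \eqref{eq:light}, each later advance multiplies its exposure by at least $1+1/(16\lambda)$, and it can advance only while its exposure is at most $4\lambda$. If it advances $q\ge2$ times, then
\[
\frac1{4m}\Big(1+\frac1{16\lambda}\Big)^{q-2}\le4\lambda.
\]
Since $\ln(1+z)\ge z/2$ for $0\le z\le1$, this gives $q\le L$. An edge that advances after step $a$ was still missing after step $a$, so $\sum_{i>a}y_i\le Lr_a$. Put $\rho_a=\E[\one_{\cE_a}r_a]$. As $\cE_{i-1}\subseteq\cE_a$ for $i>a$, we obtain
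\begin{equation}\label{eq:total}
\sum_{i>a}\E[\one_{\cE_{i-1}}x_i]\le4L\rho_a.
\end{equation}

\medskip\noindent\emph{Progress and cost.}
The sequence $(\rho_a)$ is nonincreasing and $\rho_0=r$. For $a+b\le Pb$, \eqref{eq:hit} and \eqref{eq:total} give
\[
\frac{b\rho_{a+b}}\theta\le\sum_{i=a+1}^{a+b}\frac{\rho_{i-1}}\theta\le4L\rho_a.
\]
So $\rho_{a+b}\le\rho_a/4$, and therefore $\rho_{tb}\le4^{-t}r$ for $0\le t\le P$. In particular $\rho_{Pb}\le\varepsilon$. Together with \eqref{eq:fail}, this shows that $\mathcal G=\cE_{Pb}\cap\{r_{Pb}=0\}$ has probability at least $1-2\varepsilon$.

Finally, $\mathcal G\subseteq\cE_{i-1}$ for every step $i$. By Lemma \ref{lem:sample}, and by \eqref{eq:total} with $a=tb$, phase $t$ contributes at most
\[
O(\log^2m)\left(b\,2^{-t}w+\frac{4L\cdot4^{-t}r}{2^{-t}w}\right)=O\big(2^{-t}(\theta w+r/w)\log^4m\big)
\]
to $\E[\one_{\mathcal G}\cdot\mathrm{cost}]$. Summing over $t$ completes the proof.
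\end{proof}

\subsection{Merging all of the parts}

Call a run of Algorithm \ref{alg} \emph{good} if the sets $V_\sigma$ with $|\sigma|=h$ are independent and the event $\mathcal G$ occurs in each merge in turn. By induction, every merge in a good run satisfies the hypothesis of Lemma \ref{lem:merge}. So all of its tests are legal and its output is $G$. There are fewer than $2^h\le200m$ merges, so a run is good with probability at least $0.99-400m\varepsilon>0.98$.

Apply Lemma \ref{lem:merge} to each merge, conditioned on the labels and the earlier merges, and then use \eqref{eq:level}. With $w_j=2^{-j}\sqrt{m/\theta}$, we get
\[
\E[\one_{\mathrm{good}}\cdot\mathrm{cost}]\le O(\log^4m)\sum_{j=0}^{h-1}\left(2^j\theta w_j+\frac{2^{-j}m}{w_j}\right)=O\big(\sqrt{\theta m}\log^5m\big).
\]
By Markov's inequality, with probability at least $0.9$ the run is good and costs at most $100$ times this bound. Lemma \ref{lem:tests} now proves Theorem \ref{thm:main}. \qed

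\section{Learning colorable and clique-free graphs -- Proofs of Theorems \ref{thm:color} and \ref{thm:clique}}

\subsection{Covering the non-edges}

A \emph{cover} of a set of non-edges of $F$ assigns nonnegative weights to the independent sets of $F$, so that each of these non-edges lies in sets of total weight at least $1$. Let $c(F)$ be the least total weight of a cover of all the non-edges. Normalizing the weights shows that $\theta(\cF)\le\max\{1,\max_{F\in\cF}c(F)\}$.

These are fractional clique covers of the complement of $F$; see \cite{NSST} for bounds on clique covers in terms of $n$. We build them by adding up covers from the following lemma, which adapts a random construction of Alon \cite{Alon}.

\begin{lemma}\label{lem:cover}
Let $X$ be independent in $F$, let $Y$ be disjoint from $X$, and let $D\ge1$ be an integer. Suppose that $F[Y]$ is $D$-degenerate and that each vertex of $X$ has at most $D$ neighbors in $Y$. Then the non-edges of $F[X\cup Y]$ that meet $X$ have a cover of weight at most $10D$.
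\end{lemma}

\begin{proof}
Orient $F[Y]$ with out-degrees at most $D$, and orient the edges between $X$ and $Y$ toward $Y$. Let $T$ contain each vertex of $Y$ independently with probability $p=1/(2D+1)$. Let $I$ be the set of vertices in $X\cup T$ with no out-neighbor in $T$. Every edge inside $X\cup T$ points into $T$, so $I$ is independent.

If $u\in X$ and $v\in Y$ are nonadjacent, they have at most $2D$ out-neighbors in total, and $v$ is not among them. Thus $\Pr[u,v\in I]\ge p(1-p)^{2D}\ge p/3\ge1/(9D)$. Multiply the distribution of $I$ by $9D$, and add the set $X$ with weight $1$.
\end{proof}

\subsection{Colorable graphs}

Let $F$ be $k$-colorable with maximum degree at most $d$. Apply Lemma \ref{lem:cover} to each color class $X$, with $Y=V\setminus X$. This gives $c(F)\le10kd$.

Suppose instead that $F$ is $k$-colorable and $d$-degenerate, with at most $m$ edges. Split $V$ into layers by repeatedly removing all vertices of degree at most $4d$ in the remaining graph. At most $2m$ vertices survive the first round, and each round removes at least half of the remaining vertices, so there are $O(\log m)$ layers. Let $X$ be the intersection of a layer with a color class, and let $Y$ consist of all other vertices in that layer and in later layers. Apply Lemma \ref{lem:cover} with $D=4d$ to each such pair. Every non-edge is covered through its end in the earlier layer, so $c(F)=O(kd\log m)$.

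Theorem \ref{thm:main} now gives the upper bounds in Theorem \ref{thm:color}. With $k=d+1$ it also gives the bound $\tilde O(d\sqrt m)$ in Theorem \ref{thm:clique}.

\subsection{Clique-free graphs}

Let $F$ be $K_s$-free with at most $m$ edges. Put $a=\lceil m^{1/(2s-3)}\rceil$ and $\Delta=a^{s-2}$, so that $m\le a\Delta^2$. Neighborhoods in $F$ are $K_{s-1}$-free, so Theorem \ref{thm:ramsey} gives the following.
\begin{itemize}
\item[($*$)] If $Y$ contains no independent set of size $a$, then every vertex of $F$ has fewer than $\Delta$ neighbors in $Y$.
\end{itemize}

We first color $F$ with $4\Delta$ colors. The vertices of degree less than $\Delta$ need at most $\Delta$ colors. There are at most $2m/\Delta\le2a\Delta$ other vertices. Removing independent sets of size $a$ from them for as long as possible uses at most $2\Delta$ colors. By ($*$), another $\Delta$ colors suffice for what is left.

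Fix a color class $J$. We cover the non-edges that meet $J$. Let $Z_0\supseteq J$ be the set of vertices with no neighbor in $J$. As $J'$ ranges over the color classes, the independent sets $J\cup(Z_0\cap J')$ cover all pairs with one end in $J$ and the other in $Z_0$. This takes weight at most $4\Delta$.

For each power of two $D$ with $1\le D\le m$, let $Z_D$ be the set of vertices with at least $D$ and fewer than $2D$ neighbors in $J$. Split $Z_D$ into independent sets of size $a$ and a remainder $Y$ that contains no such set. For each of these independent sets $X$, Lemma \ref{lem:cover} applied to $(X,J)$ covers the non-edges between $X$ and $J$ with weight
\[
20D\le20\,e(X,J)/a.
\]
For the remainder we exchange the roles of the two sides. By ($*$), Lemma \ref{lem:cover} applies to $(J,Y)$ with parameter $\Delta$, and it covers the non-edges between $J$ and $Y$ with weight at most $10\Delta$.

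The weight spent on $J$ is at most $O(\Delta\log m)+20e(J,V\setminus J)/a$. Summing over the color classes,
\[
c(F)=O(\Delta^2\log m+m/a)=O\left(m^{\frac{2s-4}{2s-3}}\log m\right).
\]
Theorem \ref{thm:main} turns this into $O(m^{1-1/(4s-6)}\log^{11/2}m)$ queries.

For the last statement of Theorem \ref{thm:clique}, let $F$ be any triangle-free graph on $n$ vertices. Charbit et al.\ \cite{Charbit} proved that $c(F)=O(n)$, but the following short argument is enough. For each power of two $D$ with $1\le D\le n$, let $W_D$ be the set of vertices of degree less than $2D$. For each $z\in V$, let $X$ be the set of neighbors of $z$ in $W_D$, which is independent. Apply Lemma \ref{lem:cover} to $(X,W_D\setminus X)$ with parameter $2D$, and divide the weights by $D$. A non-edge $uv$ with $\deg v\le\deg u$ and $D\le\deg u<2D$ receives weight at least $1/D$ from each neighbor $z$ of $u$, so it is covered. One more set covers the pairs of isolated vertices. Hence $c(F)=O(n\log n)$, and Theorem \ref{thm:main} with $m=n^2$ gives $\tilde O(n^{3/2})$ queries.

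\begin{remark}
For one more logarithm, a single algorithm that is told only $V$ attains all of these bounds. Let $c^*(G)=\max\{1,\max_{F\subseteq G}c(F)\}$. For $i,j\ge1$, let $\cF_{i,j}$ be the monotone family of graphs with at most $2^i$ edges and $c^*\le2^j$. For $t=2,3,\ldots$ and all $i+j=t$, run the algorithm for $\cF_{i,j}$ to get a candidate $F$, and reject it if $F\notin\cF_{i,j}$.

To check $F$, let $S$ be, with equal probability, a uniformly random edge of $F$ or an independent set drawn from an optimal cover (take $S=\emptyset$ if there is nothing to draw). If $F\ne G$, then $\Pr[f_F(S)\ne f_G(S)]\ge2^{-t}$. Amplitude amplification \cite{BHMT} finds such an $S$ in $O(t2^{t/2})$ queries, except with probability $8^{-t}$. We output the first candidate for which none is found. Since $\sum_{t\ge2}(t-1)8^{-t}=1/49$ and $c^*(G)=O(m^2)$, with probability at least $3/5$ this outputs $G$ within $O(\sqrt{c^*(G)\,m}\log^6m)$ queries.
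\end{remark}

\subsection{Lower bounds}

Montanaro and Shao \cite{MS} prove their lower bound by hiding edges between two cliques. We do the same with an arbitrary graph.

\begin{lemma}\label{lem:lower}
Let $H$ be a graph on a subset of $V$ with at least one edge. If $\cF$ contains every graph on $V$ whose edges all belong to $H$, then
\[
Q(\cF)=\Omega\left(\frac{e(H)}{\sqrt{\alpha(H)\log(2v(H)/\alpha(H))}}\right).
\]
\end{lemma}

\begin{proof}
Write $v=v(H)$ and $\alpha=\alpha(H)$. Split $V(H)$ into $A$ and $B$ so that the set $K$ of crossing edges has size at least $e(H)/2$. For $Z\subseteq K$, let $G_Z\in\cF$ consist of $Z$ and all edges of $H$ inside $A$ or inside $B$. Let $\mathcal S$ be the collection of subsets of $V(H)$ that meet both $A$ and $B$ in independent sets of $H$. Then
\[
|\mathcal S|\le\Big(\sum_{i\le\alpha}\binom vi\Big)^2\le(3v/\alpha)^{2\alpha}.
\]
Put $\ell=2+\log_2|\mathcal S|=O(\alpha\log(2v/\alpha))$. Call $Z$ \emph{typical} if every set in $\mathcal S$ that spans more than $\ell$ edges of $K$ spans an edge of $Z$. A uniformly random $Z$ fails to be typical with probability at most $|\mathcal S|2^{-\ell}=1/4$.

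Join $G_Z$ to $G_{Z+e}$ whenever $Z$ is typical and $e\in K\setminus Z$, and let $\Gamma$ be the adjacency matrix of the resulting graph. Its norm is at least the average degree, so
\[
\|\Gamma\|\ge2\,\E\big[\one_{Z\text{ typical}}\,|K\setminus Z|\big]\ge2\left(\frac{|K|}2-\frac{|K|}4\right)=\frac{|K|}2.
\]
Fix a query $S$. A nonzero entry of $\Gamma_S$ lies in a row $G_Z$ and a column $G_{Z+e}$, where $Z$ is typical, $S$ is independent in $G_Z$, and $e\subseteq S$. The column determines the row, since $e$ is the only edge of $G_{Z+e}$ inside $S$. Each row has at most $\ell$ nonzero entries, since $S\cap V(H)\in\mathcal S$ and $Z$ is typical. Hence $\|\Gamma_S\|\le\sqrt\ell$, and Theorem \ref{thm:adv}(ii) completes the proof.
\end{proof}

Let $H_0$ have no isolated vertices and $1\le e(H_0)\le m$. The disjoint union of $\lfloor m/e(H_0)\rfloor$ copies of $H_0$ has between $m/2$ and $m$ edges, and at most $2m\le n$ vertices. If this union belongs to the monotone family $\cF$, then Lemma \ref{lem:lower} gives
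\begin{equation}\label{eq:copies}
Q(\cF)=\Omega\left(\sqrt{\frac{m\,e(H_0)}{\alpha(H_0)\log(2v(H_0)/\alpha(H_0))}}\right).
\end{equation}

For Theorem \ref{thm:color}, let $H_0$ be the complete $k$-partite graph with parts of size $q=\lfloor d/k\rfloor$. Its degrees are less than $d$ and it has at most $d^2\le m$ edges. Also $v(H_0)/\alpha(H_0)=k$ and $e(H_0)/\alpha(H_0)=\binom k2q\ge kd/8$. So \eqref{eq:copies} gives $\Omega(\sqrt{kdm/\log k})$, for maximum degree and hence for degeneracy. This proves Theorem \ref{thm:color}.

For Theorem \ref{thm:clique}, put $a=\lfloor\min\{d^{1/(s-2)},m^{1/(2s-3)}\}\rfloor$. The bound we want is $a^{s-2}\sqrt m$, up to logarithmic factors. If $a$ is at most a constant depending on $s$, let $H_0$ be a single edge. Otherwise take a $K_s$-free graph on $v=R(s,a)-1$ vertices with no independent set of size $a$. By Theorem \ref{thm:ramsey}, its degrees are less than $a^{s-2}\le d$, it has at most $a^{2s-3}\le m$ edges, and
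\[
v=\Omega\big(a^{s-1}/(\log a)^{2s-4}\big).
\]
In particular $v\ge2a$. By Tur\'an's theorem it has at least $(v^2/a-v)/2\ge v^2/(4a)$ edges. Deleting its isolated vertices leaves a graph $H_0$ with $e(H_0)/\alpha(H_0)\ge v^2/(4a^2)$. Then \eqref{eq:copies} gives
\[
Q(\cF)=\Omega\left(\frac va\sqrt{\frac m{\log m}}\right)=\Omega\left(\frac{a^{s-2}\sqrt m}{(\log m)^{2s-7/2}}\right).
\]
Finally, Lemma \ref{lem:lower} with $H=K_{\lfloor n/2\rfloor,\lfloor n/2\rfloor}$ shows that triangle-free graphs on $n$ vertices require $\Omega(n^{3/2})$ queries. This proves Theorem \ref{thm:clique}. \qed

\section{Concluding remarks}

Theorem \ref{thm:main} is tight, up to logarithms, for the families in Theorems \ref{thm:color} and \ref{thm:clique}, but not for every monotone family. Let $\cF$ consist of the subgraphs of a fixed disjoint union of $K_t$ and a matching with $t^4$ edges. Splitting $K_t$ into two cliques shows that $\theta=\Omega(t^2)$, so $\sqrt{\theta m}=\Omega(t^3)$. Yet $O(t^2)$ queries suffice: ask about the pairs of the clique one at a time, and use group testing on the matching. Is there a combinatorial parameter that determines $Q(\cF)$ up to logarithms for all monotone families?

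We have counted only queries. Lemma \ref{lem:tests} goes through the adversary bound, and we make no claim about running time. We also do not expect the factor $\log^5m$ to be best possible.

If $H$ is not bipartite, then the $H$-free graphs include all bipartite graphs and contain no clique on $v(H)$ vertices. Their complexity therefore lies between $\Omega(m^{3/4})$ and $\tilde O(m^{1-1/(4v(H)-6)})$, and cliques attain the upper end. What is the exponent when $H$ is the cycle of length five?

\end{document}
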